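# STABILITY OF STATIONARY EQUILIBRIA WHEN PLAYERS CAN DETECT EVERY CYCLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies learning in large population dynamic games by Bayesian players who look for cycles at infinitely many frequencies. Let $K(\omega)+I$ be the population's response to a forecast sine wave of frequency $\omega$. With finitely many frequencies, a stationary equilibrium is stable if the eigenvalues of $K(\omega)$ have negative real parts. We show that with a dense set of frequencies the threshold is exactly $-1/2$. If all real parts are uniformly below $-1/2$, the equilibrium is stable for every Gaussian prior over the amplitudes of the cycles. If a nonzero eigenvalue has real part above $-1/2$, play fails to converge for a generic prior and a generic small perturbation. Both statements hold in the nonlinear game at every revision rate. In particular, such players generically fail to learn the equilibrium of the two-thirds beauty contest. Players who overreact to their forecast errors can restore the usual threshold.

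## 1. INTRODUCTION

Theories of learning ask whether players who forecast from past observations come to play an equilibrium. The standard local answer involves the Jacobian $J$ of the map from forecasts to outcomes: the equilibrium is learned if the eigenvalues of $J-I$ have negative real parts. In macroeconomics this is the E-stability principle (Bray and Savin 1986; Marcet and Sargent 1989; Evans and Honkapohja 2001).

In a dynamic game a forecast is a path, so the answer depends on which patterns players can recognize. Pęski and Szentes (2013), henceforth PS, let players regress past play on finitely many sine waves. They find that, for rare revisions, the standard test applies to a matrix $K(\omega)$ at each detectable frequency. They also find that the same test, applied at all frequencies, governs a benchmark in which plans are observed. This suggests that players who can detect every cycle learn the equilibria that are stable in the benchmark.

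We show that they need not, and we find the criterion that applies instead. Our players hold a stationary Gaussian prior over the path of a population aggregate. At Poisson times they best respond to its posterior mean. A prior on a countable set $\Omega$ of frequencies amounts to a ridge regression on all sine waves with frequencies in $\Omega$. Let $\kappa(\Omega)$ be the supremum of the real parts of the eigenvalues of $K(\omega)$ over $\omega\in\Omega$. There are three results.

1. If $\kappa(\Omega)<-1/2$, the equilibrium is stable for every prior on $\Omega$ (Theorem 1).
2. If $\Omega$ is dense in the line or in a band, and $\kappa(\Omega)>-1/2$, then, outside a degenerate case, play fails to converge for a generic prior on $\Omega$ (Theorem 2). This happens even when the equilibrium is stable for every finite subset of $\Omega$. Convergence also fails for explicit priors with a smooth spectral density and arbitrarily small variance.
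3. If players multiply each Bayesian update by $k\ge1$, then $\kappa(\Omega)<-1/(2k)$ suffices (Theorem 3).

The number one half has a simple source. The errors of a Bayesian linear forecaster are never larger in $L^2$ than the data. If the outcome is $j$ times the forecast, this inequality forces the forecast to vanish exactly when $|j-1|>|j|$, that is, when $\operatorname{Re}j<1/2$. Turning this observation into a characterization involves two difficulties. First, the inequality concerns one norm, whereas an eigenvalue condition calls for a different norm at each frequency. We show that every stationary Gaussian forecaster nearly commutes with time shifts, which allows the change of norm. Second, the inequality is far from necessary for convergence when there are finitely many frequencies. We show that a dense set of frequencies removes all of the slack.

It is useful to compare these results with earlier appearances of one half. The inequality above underlies the positive real condition of Ljung (1977) and Solo (1979). Related sufficient conditions for least squares with forecast feedback and nonstationary regressors are due to Zenner (1995, 1996). In adaptive control such conditions are relaxed by averaging when adaptation is slow (Landau et al. 2011). In finite regressions, one half also separates fast from slow convergence (Christopeit and Massmann 2018). Here it separates convergence from nonconvergence, although the gain of the learning rule tends to zero.

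The closest work in spirit is Grandmont (1998), who shows that a readiness to extrapolate a wide range of trends can destabilize an equilibrium. Our players believe only in stationary cycles, and we obtain an exact threshold. Sargent and Williams (2005) and Evans, Honkapohja and Williams (2010) show that priors about drifting coefficients affect stability. Sonsino (1997) studies pattern recognition in finite games. The use of Baire category for priors follows Freedman (1965), but the failure here comes from feedback: our priors on $\Omega$ learn every exogenous trigonometric polynomial whose frequencies they charge. For other approaches to learning in mean field games, see Cardaliaguet and Hadikhanloo (2017) and Moll and Ryzhik (2025).

Section 2 describes the model, Section 3 gives examples, and Section 4 defines $K(\omega)$. Sections 5, 6 and 7 present the three results, and Section 8 concludes. The proofs are in the Appendix and do not use the results of PS.

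## 2. MODEL

2.1. **Dynamic game.** Time is continuous, and a continuum of agents discount at rate $r>0$. Each agent has a type in a finite set $\Theta$, which is partitioned into classes. She chooses actions from a compact convex set $A\subset\mathbb R^n$. The *aggregate* $y_t\in\mathbb R^d$ is the population mean of a function $q(a,\theta)$. The agent's flow payoff is $g(a,\theta,y)$, and her type moves to $\theta'\neq\theta$ at rate $\gamma(\theta';a,\theta,y)$.

**Assumption 1.** The functions $g,\gamma,q$ are bounded and have bounded continuous derivatives up to order three in $(a,y)\in A\times\mathbb R^d$. The payoff is uniformly strongly concave in $a$, and $\gamma$ is affine in $a$. Transition rates are zero across classes and bounded away from zero within classes.

Static games are the case in which each class has one type. For $\alpha\in A^\Theta$, let $g(\alpha,y)\in\mathbb R^\Theta$ be the vector of payoffs and $\Gamma(\alpha,y)$ the generator of the type process. For a type distribution $v$, let $Q(\alpha,v)=\sum_\theta v(\theta)q(\alpha(\theta),\theta)$.

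2.2. **Best responses and equilibrium.** Suppose an agent expects the aggregate to follow a bounded continuous path $f$. Her value $V_t\in\mathbb R^\Theta$ is the bounded solution of
$$rV_t-\dot V_t=H(V_t,f(t)),\qquad H(V,y)=\max_\alpha\{g(\alpha,y)+\Gamma(\alpha,y)V\},$$
where the maximum is taken type by type. The maximizer $\hat a(V,y)$ is unique. Her best response is $b_t(f)=\hat a(V_t,f(t))$.

A *stationary equilibrium* is a pair $(\alpha^*,v^*)$ such that, with $y^*=Q(\alpha^*,v^*)$, we have $b_t(y^*)=\alpha^*$ and $\Gamma(\alpha^*,y^*)^\top v^*=0$. We fix one and normalize $y^*=0$.

**Assumption 2.** The action $\alpha^*$ is interior. When everyone plays $\alpha^*$, the type distribution is linearly stable: the eigenvalues of the operator $\Gamma_+$ of Section 4 have negative real parts.

2.3. **Forecasts.** A *prior* is a finite symmetric measure $\mu$ on $\mathbb R$. Agents treat the coordinates of the aggregate as independent centered Gaussian processes with covariance $\int e^{i\omega(t-s)}\mu(d\omega)$, observed in unit white noise. Centering the prior at $y^*$ makes the equilibrium a rest point.

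Choose vectors $\phi_t$ in a real Hilbert space such that $\langle\phi_t,\phi_s\rangle$ equals this covariance. The *forecast* at date $u$ is the posterior mean $f_u(t)=\langle\phi_t,m_u\rangle$, where, coordinate by coordinate, $m_u$ minimizes
$$\|m\|^2+\int_0^u|y_s-\langle\phi_s,m\rangle|^2ds. \tag{2.1}$$

For a countable symmetric set $\Omega$, let $\mathcal P(\Omega)$ be the set of priors concentrated on $\Omega$, with the $\ell^1$ metric. For such a prior, (2.1) fits $\sum_\omega c_\omega e^{i\omega t}$ to the data with penalty $\sum_\omega|c_\omega|^2/\mu(\{\omega\})$. The regression of PS is the unpenalized case with finite $\Omega$. Their agents forecast actions and infer the type distribution, while ours forecast the payoff-relevant aggregate directly.

2.4. **Learning dynamic.** A *perturbation* consists of a continuous initial plan $w:\mathbb R_+\to A^\Theta$ and an initial distribution $v^0$ with the same class masses as $v^*$. Its *size* is $\varepsilon=\max(\sup_t|w_t-\alpha^*|,|v^0-v^*|)$. It is *transient* if $w_t\to\alpha^*$.

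Agents revise their plans at independent Poisson times. The rate $\lambda>0$ is arbitrary and fixed. A *cohort* is a history of revision dates, and $\mathbb E$ denotes the average over cohorts. A cohort plays $a_t=w_t$ before its first revision, and $a_t=b_t(f_u)$ if its last revision was at $u$. Its type distribution and the aggregate satisfy
$$\dot v_t=\Gamma(a_t,y_t)^\top v_t,\qquad v_0=v^0,\qquad y_t=\mathbb E\,Q(a_t,v_t). \tag{2.2}$$
These equations have a unique solution (Lemma 3). The distance of actual play from equilibrium is
$$D_t=\big(\mathbb E|a_t-\alpha^*|^2+\mathbb E|v_t-v^*|^2\big)^{1/2}.$$

*Stability.* The equilibrium is *stable* for $\mu$ if, for each $\eta>0$, all sufficiently small perturbations give $\sup_tD_t\le\eta$ and $D_t\to0$.

Let $X_\eta$ be the set of transient perturbations of size less than $\eta$, with the uniform metric. A prior is *$\eta$-divergent* if $\limsup_tD_t\ge\eta$ for a residual set of perturbations in $X_\eta$. A set is residual if it contains a countable intersection of open dense sets. In particular, a residual set contains arbitrarily small perturbations.

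## 3. EXAMPLES

To meet Assumption 1, the examples replace $y$ by a smooth bounded function that equals $y$ near the set of feasible aggregates. The conclusions use the results of Sections 5 and 6.

3.1. **Beauty contest.** There is one type, $A=[-1,1]$, $y$ is the mean action, and $g=-(a-py)^2$ with $0<p<1$. Then $K(\omega)=p-1$. The equilibrium is stable for every finite set of frequencies. With all rational frequencies, it is stable for every prior if $p<1/2$, and a generic prior is divergent if $p>1/2$.

The game is dominance solvable. There is no conflict with Milgrom and Roberts (1991), because a posterior mean can lie outside the range of past observations.

A calculation that is not used in the proofs shows the mechanism. Over a long horizon, $N$ nearby frequencies resemble a polynomial trend of degree $N-1$. Suppose agents fit such a trend by least squares and revise instantly. Then $y_t=t^z$ is a solution if $\operatorname{Re}z>-1/2$ and
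$$\prod_{l=0}^{N-1}\frac{z-l}{z+l+1}=1-\frac1p .$$
For $p=2/3$ and $N=3$ this reads $z^3+5z+2=0$, which has roots near $0.19\pm2.26i$. Oscillations therefore grow until the data separate the three frequencies. A dense set always contains frequencies that have not yet been separated.

3.2. **Dynamic matching pennies.** This example is from PS. There are two classes, each with types $\theta=\pm1$, and $y_l$ is the mean action of class $l$. Payoffs are $-a^2+\theta y_2$ in class 1 and $-a^2-\theta y_1$ in class 2. Types switch at rate $1-\gamma\theta a$, where $\gamma>0$ and $A$ is a small interval around zero. Then
$$K(\omega)=-I+\frac{\gamma}{r+2-i\omega}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \kappa(\mathbb R)=-1+\frac{\gamma}{2(r+2)}.$$
The equilibrium is stable for every finite set of frequencies if $\gamma<2(r+2)$. With all rational frequencies, the threshold falls to $\gamma=r+2$.

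## 4. CONSTANTS

Subscripts denote derivatives at the equilibrium. Let $\Phi\subset\mathbb R^\Theta$ be the space of vectors that sum to zero on each class. Put $\Gamma^*=\Gamma(\alpha^*,0)$, and let $\Gamma_a,\Gamma_y$ be the derivatives of $\Gamma(\alpha,y)^\top v^*$. On $\Phi$, define $\Gamma_+=\Gamma^{*\top}+\Gamma_yQ_v$. Let
$$R(\zeta)=\hat a_y+\hat a_V(r-\zeta-\Gamma^*)^{-1}H_y,\qquad B(\zeta)=Q_a+Q_v(\zeta-\Gamma_+)^{-1}(\Gamma_a+\Gamma_yQ_a).$$
For paths proportional to $e^{\zeta t}$, the matrix $R(\zeta)$ maps forecasts to actions and $B(\zeta)$ maps actions to aggregates. Define
$$J(\zeta)=B(\zeta)R(\zeta),\qquad K(\omega)=J(i\omega)-I,$$
$$\kappa(\Omega)=\sup\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }K(\omega),\ \omega\in\Omega\}.$$
Up to the convention for frequencies, the operator of PS corresponds to $RB-I$. It has the same eigenvalues as $K$, apart possibly from $-1$.

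We use the same letters for the associated convolution operators. Thus $(Jf)(t)=\int J(dh)f(t+h)$, where $J(\zeta)=\int e^{\zeta h}J(dh)$. The operator $R$ uses only the present and future, and $B$ only the present and past.

The lower bound on transition rates implies that the linear equation for $v$ in (2.2) contracts $\Phi$ exponentially, uniformly in $(a_t,y_t)$. Fix $\beta>0$ such that this contraction rate, the decay rate of $e^{t\Gamma_+}$, $r$ and $\lambda$ all exceed $4\beta$. The kernels of $R$, $B$ and $J$ then consist of an atom at zero and a density of order $e^{-3\beta|h|}$.

## 5. SUFFICIENT CONDITIONS FOR STABILITY

For comparison, we first record the counterpart of the sufficient condition in Theorem 3 of PS.

**Proposition 1.** *If $\Omega$ is finite and $\kappa(\Omega)<0$, the equilibrium is stable for every prior in $\mathcal P(\Omega)$.*

The first main result allows any set of frequencies.

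**Theorem 1.** *Let $\Omega\subseteq\mathbb R$ be symmetric, and suppose that $\kappa(\Omega)<-1/2$. There is $\delta_0>0$ such that the equilibrium is stable for every prior that is supported in the closure of $\Omega$ and whose nonatomic part has mass less than $\delta_0$. In particular, if $\Omega$ is countable, it is stable for every prior in $\mathcal P(\Omega)$.*

There is no restriction on the number, spacing or weights of the atoms. The hypothesis concerns only eigenvalues, so the response to forecasts may be large in norm.

5.1. **Sketch of the proof.** Let $x_t=f_t(t)$ and $e=y-x$. Forecasts eventually change slowly, so $y\approx Jx$ and $e\approx(J-I)x$ in $L^2$. The eigenvalue condition gives a filter $M$ such that $\|M(J-I)x\|$ exceeds $\|MJx\|$ by a multiple of $\|x\|$. On the other hand, the forecaster nearly commutes with $M$. Hence $Me$ is nearly the forecast error for the data $My$, and it cannot be much larger than $My$. The two inequalities are compatible only if $x$ is small. Multipliers of this kind are classical in feedback theory (Desoer and Vidyasagar 1975). The step that makes them available here is the commutation estimate, Lemma 1(iv).

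## 6. NECESSARY CONDITIONS FOR STABILITY

Fix a smooth even function $S\ge0$ supported in $[-1,1]$, with $\int S=2\pi$. Given $\omega_0,\Lambda,\delta>0$, define the prior
$$\nu_\delta(d\omega)=\frac1{2\pi}\Big[\exp\Big(\Lambda S\big(\tfrac{\omega-\omega_0}\delta\big)+\Lambda S\big(\tfrac{\omega+\omega_0}\delta\big)\Big)-1\Big]d\omega .$$
Its mass is of order $\delta$. It expresses a slight suspicion that there is a cycle of frequency $\omega_0$ whose amplitude drifts slowly.

**Theorem 2.** *Suppose that, for some $\omega_0>0$, $K(\omega_0)$ has a nonzero eigenvalue with real part greater than $-1/2$. Then there are $\eta,\Lambda>0$ with the following properties.*

*(i) For every finitely supported prior $\mu_0$, including $\mu_0=0$, the prior $\mu_0+\nu_\delta$ is $\eta$-divergent for all sufficiently small $\delta$.*

*(ii) If $\Omega$ is countable, symmetric and dense in a neighborhood of $\omega_0$, the $\eta$-divergent priors form a residual subset of $\mathcal P(\Omega)$.*

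The two theorems give a characterization.

**Corollary 1.** *Let $\Omega$ be a countable symmetric set whose closure is a union of nondegenerate intervals. Suppose that $\det K$ is not identically zero. If $\kappa(\Omega)<-1/2$, the equilibrium is stable for every prior in $\mathcal P(\Omega)$. If $\kappa(\Omega)>-1/2$, then for some $\eta>0$ a residual set of these priors is $\eta$-divergent.*

Indeed, in the second case there is an interval of positive frequencies in which $\Omega$ is dense and on which some eigenvalue has real part above $-1/2$. The rational function $\det K$ has finitely many zeros, so Theorem 2 applies.

6.1. **Sketch of the proof.** Let $j\ne1$ be an eigenvalue of $J(i\omega_0)$ with $\operatorname{Re}j>1/2$. A growing oscillation sustains itself if the ratio of forecast error to outcome is $1-1/j$. This number lies in the punctured unit disc, and a suitable $\Lambda$ produces any such ratio. A small late change in the initial plan excites the oscillation. It follows that no open set of perturbations keeps play within $\eta$ of the equilibrium forever.

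The delicate point is that $\eta$ must not depend on $\mu_0$, although forecasts based on many frequencies can be large when the data are small. We show that they are small in mean square over windows of length $1/\delta$, which is enough. Part (ii) follows because priors on $\Omega$ imitate $\nu_\delta$ over any finite horizon.

## 7. STABILITY UNDER OVERREACTION

Bayes' rule can be written as $\dot m_u=P_u\phi_u(y_u-f_u(u))$, where $P_u$ is the posterior covariance operator. Agents *overreact by a factor $k\ge1$* if they use
$$\dot m_u=kP_u\phi_u\,(y_u-f_u(u)),\qquad m_0=0. \tag{7.1}$$

**Theorem 3.** *Let $\Omega$ be countable and symmetric, let $\mu\in\mathcal P(\Omega)$, and let $k\ge1$.*

*(i) If the data are an exogenous trigonometric polynomial whose frequencies are atoms of $\mu$, then $\sup_t|f_u(t)-y_t|\to0$.*

*(ii) If $\kappa(\Omega)<-1/(2k)$, the equilibrium is stable under (7.1).*

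Thus any equilibrium with $\kappa(\mathbb R)<0$, which is the condition in the benchmark of PS, can be learned from past play by agents who detect every rational frequency. It suffices that they overreact enough. The case $k=1$ of part (i) shows that the priors in Theorem 2(ii) perform well when forecasts do not affect the data. Similar changes of gain shift the positive real condition in adaptive control (Landau et al. 2011).

## 8. CONCLUSIONS

Sine waves still decide stability when players can detect all of them, but the threshold moves from $0$ to $-1/2$. Between the two thresholds, an equilibrium is learned with every finite set of frequencies and generically is not learned with a dense set.

Several questions remain open. We do not treat the boundary case $\kappa(\Omega)=-1/2$, noisy data, or priors that differ across classes or coordinates. Theorem 2(ii) concerns generic priors and does not classify individual ones. It also does not say how often play leaves the neighborhood of the equilibrium.

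## APPENDIX A. PROPERTIES OF FORECASTS

In this appendix, $y$ is any locally square integrable path, real or complex. Set $y_t=0$ for $t<0$ and $f_u=0$ for $u\le0$. Write
$$x_t=f_t(t),\qquad e_t=y_t-x_t,\qquad N_t=\|y\|_{L^2[0,t]}.$$
The solution of (2.1) is $m_u=P_u\int_0^u\phi_sy_sds$, where $P_u=(I+\int_0^u\phi_s\otimes\phi_sds)^{-1}$. Define
$$\Sigma_u(t,s)=\langle\phi_t,P_u\phi_s\rangle,\qquad \Sigma_t=\Sigma_t(t,t),\qquad \sigma_u^2=\sup_t\Sigma_u(t,t).$$
Then $x_t=\int L_t(s)y_{t-s}ds$, where $L_t(s)=\Sigma_t(t,t-s)\mathbf 1_{[0,t]}(s)$.

In the agents' model, $dY_t$ equals $\xi_tdt$ plus a Brownian increment, and $\xi$ has spectral measure $\mu$. The kernel $\Sigma_u(\cdot,\cdot)$ is the covariance of $\xi$ given the observations on $[0,u]$.

**Lemma 1.**

*(i) $\|e\|_{L^2[0,u]}\le N_u$ and $\sup_t|f_u(t)|\le\sigma_uN_u$.*

*(ii) For $u\le u'$, $\ \sup_t|f_{u'}(t)-f_u(t)|\le\int_u^{u'}\sigma_s^2|e_s|ds$.*

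*(iii) $\sigma_u^2$ is nonincreasing, and its limit is at most the mass of the nonatomic part of $\mu$.*

*(iv) For $t,h\ge0$, $\ \|L_{t+h}-L_t\|_2^2\le\Sigma_t-\Sigma_{t+h}$.*

*Proof.* Differentiation gives $\dot m_u=P_u\phi_ue_u$. Since $|\Sigma_u(t,u)|\le\sigma_u^2$, this proves (ii). It also gives
$$\frac d{du}\langle m_u,P_u^{-1}m_u\rangle=2\operatorname{Re}(\bar x_u\cdot e_u)+|x_u|^2=|y_u|^2-|e_u|^2. \tag{A.1}$$
Integrating, and using $|f_u(t)|^2\le\Sigma_u(t,t)\langle m_u,P_u^{-1}m_u\rangle$, proves (i).

For (iii), note that $P_u$ is nonincreasing. By the mean ergodic theorem, $u^{-1}\int_0^ue^{-i\omega s}dY_s$ converges in mean square to the coefficient of $e^{i\omega t}$ in $\xi$. Use these estimates for a finite symmetric set $\Omega_0$ of atoms. The resulting predictor of $\xi_t$ has root mean square error at most $\mu(\mathbb R\setminus\Omega_0)^{1/2}+o(1)$, uniformly in $t$. The posterior mean does at least as well. Now let $\Omega_0$ exhaust the atoms.

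For (iv), stationarity shows that $L_t$ and $L_{t+h}$ are the kernels of the conditional expectations of $\xi_0$ given the observations on $[-t,0]$ and on $[-t-h,0]$. The difference of these expectations has variance $\Sigma_t-\Sigma_{t+h}$. The white noise alone contributes $\|L_{t+h}-L_t\|_2^2$ to that variance. ∎

## APPENDIX B. LINEAR APPROXIMATION TO THE DYNAMIC

Here $C$ denotes constants that depend only on the game and $\lambda$. Further dependence is shown by subscripts. Given two paths, we mark the second with a tilde and write $\Delta$ for the difference. Define
$$[f]_t^2=|f(t)|^2+\int_0^\infty e^{-\beta h}|f(t+h)|^2dh,\qquad F_t^2=\int_0^t\lambda e^{-\lambda(t-u)}[f_u]_t^2\,du .$$
Let $F^\Delta$ be defined like $F$, with $\Delta f_u$ in place of $f_u$. For a path $p$, let
$$p^\sharp_t=|p_t|+\int_0^te^{-\beta(t-s)}|p_s|ds.$$
If a map $\Psi$ is Lipschitz and has a Lipschitz derivative near $p^*$, then
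$$|\Psi(p)-\Psi(\tilde p)-\Psi'(p^*)\Delta p|\le C(|p-p^*|+|\tilde p-p^*|)\,|\Delta p|. \tag{B.1}$$

B.1. **Best responses.**

**Lemma 2.** *For bounded continuous paths $f,\tilde f$,*
$$|\Delta b_t|\le C[\Delta f]_t,\qquad |\Delta b_t-(R\Delta f)(t)|\le C([f]_t+[\tilde f]_t)[\Delta f]_t .$$

*Proof.* Values are bounded by $\sup|g|/r$. For bounded $V$, strong concavity makes $\hat a$ Lipschitz. By the implicit function theorem, $\hat a$ is $C^2$ near the equilibrium. By the envelope theorem, $H$ has a Lipschitz derivative, and its derivative in $V$ is a generator.

Averaging derivatives along segments gives $r\Delta V-\Delta\dot V=\bar\Gamma_t\Delta V+O(|\Delta f|)$, where $\bar\Gamma_t$ is a generator. Its propagators are stochastic matrices, so
$$|\Delta V_t|\le C\int_0^\infty e^{-rh}|\Delta f(t+h)|dh .$$
The same bound compares each path with the equilibrium value $V^*$. By (B.1), $\Delta V_t$ differs from $\int_0^\infty e^{-(r-\Gamma^*)h}H_y\Delta f(t+h)dh$ by at most
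$$C\int_0^\infty e^{-rh}\Big((|V-V^*|+|\tilde V-V^*|+|f|+|\tilde f|)(|\Delta V|+|\Delta f|)\Big)(t+h)\,dh .$$
By Cauchy–Schwarz this is at most $C([f]_t+[\tilde f]_t)[\Delta f]_t$. The Lipschitz property of $\hat a$, and (B.1) applied to $\hat a$, give the two claims. ∎

B.2. **Existence and continuity.** The contraction on $\Phi$ gives, for each cohort,
$$|\Delta v_t|\le Ce^{-2\beta t}|\Delta v^0|+C\int_0^te^{-2\beta(t-s)}(|\Delta a_s|+|\Delta y_s|)ds. \tag{B.2}$$

**Lemma 3.** *The dynamic has a unique solution with continuous $y$. For each $t$, $D_t$ is jointly continuous in the perturbation and the prior, where priors carry the weak topology. Moreover, $|y_t|\le CD_t$ and*
$$D_t\le C\Big(\varepsilon e^{-\beta t}+F_t^\sharp+\int_0^te^{-\beta(t-s)}|y_s|ds\Big), \tag{B.3}$$
$$D_t^\sharp+F_t\le C_\mu(\varepsilon+N_t),\qquad N_t\le C_{\mu,t}\,\varepsilon. \tag{B.4}$$

*Proof.* Given a continuous path $y$, compute the forecasts, actions and type distributions, and then $\mathbb EQ(a_t,v_t)$. We have $|\Delta f_u(t)|\le\sigma_0^2\int_0^u|\Delta y|$. By Lemma 2 and (B.2), the output at date $t$ changes by at most $C_{\mu,t}\int_0^t|\Delta y|$. Picard iteration gives existence and uniqueness.

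If priors converge weakly, their covariances converge boundedly and locally uniformly. For fixed data, so do the forecasts made up to any fixed date, because $f_u$ is the covariance kernel applied to $(I+\mathcal C_u)^{-1}y$, where $\mathcal C_u$ is the covariance operator on $L^2[0,u]$. Lemma 2, (B.2) and Gronwall's inequality then give continuity.

The bound on $y_t$ holds because $Q$ is Lipschitz. Lemma 2 gives $(\mathbb E|a_t-\alpha^*|^2)^{1/2}\le\varepsilon e^{-\lambda t/2}+CF_t$, and (B.2) then gives (B.3). Lemma 1(i) gives $F_t\le C\sigma_0N_t$, which yields the first part of (B.4). Gronwall's inequality applied to $N_t^2$ yields the second. ∎

B.3. **The aggregate.** Let $\mathcal I$ be an interval with left endpoint $T\ge0$, and extend paths on $\mathcal I$ by zero to the left. Call a norm on such paths *admissible* if it is monotone in $|p|$ and $\|p^\sharp\|\le(1+2/\beta)\|p\|$. Examples are the $L^2$ norm with weight $e^{-ct}$, $c\ge0$, and $\sup_t(1+t)^\rho|p_t|$ for $0\le\rho\le\beta/2$.

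**Lemma 4.** *There is $\eta_0>0$, independent of the prior, with the following property. Take two solutions with the same prior and with perturbations of size at most $\eta\le\eta_0$. If $T>0$, suppose they have the same $v^0$ and the same $w$ on $[0,T]$. Suppose that $D^\sharp,\tilde D^\sharp\le\eta$ on $\mathcal I$, and put $z_t=e^{-\lambda t}\Delta w_t$. Then, for each admissible norm with $\|\Delta y\|<\infty$,*
$$\big\|\Delta y_t-(Bz)(t)-(J\Delta f_t)(t)\big\|\le C\Big(|\Delta v^0|\,\|e^{-\beta t}\|+\eta\|z\|+\|(\eta+F+\tilde F)F^\Delta\|+\|\sigma^2\Delta e\|\Big).$$

*Proof.* All differences vanish before $T$. Let $Z_t=(a_t-\alpha^*,v_t-v^*,y_t)$. Averaging (2.2) over cohorts and using (B.1),
$$\tfrac d{dt}\mathbb E\Delta v=\Gamma^{*\top}\mathbb E\Delta v+\Gamma_a\mathbb E\Delta a+\Gamma_y\Delta y+O(\varrho),\qquad \Delta y=Q_a\mathbb E\Delta a+Q_v\mathbb E\Delta v+O(\varrho),$$
where $\varrho_t=\mathbb E[(|Z_t|+|\tilde Z_t|)|\Delta Z_t|]$. Since $\Gamma_+$ is stable,
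$$\Delta y=B\,\mathbb E\Delta a+O(e^{-\beta t}|\Delta v^0|+\varrho^\sharp). \tag{B.5}$$

To bound $\varrho$, let $\tau$ be the cohort's first revision date. The difference $\Delta a_s$ is the sum of $\Delta w_s\mathbf 1_{\tau>s}$ and a term whose root mean square is at most $CF_s^\Delta$. By (B.2), $|\Delta Z_t|$ is at most $C(\Delta w\,\mathbf 1_{\tau>\cdot})^\sharp_t$ plus a term whose root mean square is at most $C(e^{-\beta t}|\Delta v^0|+(F^\Delta+|\Delta y|)^\sharp_t)$. For the latter term, use Cauchy–Schwarz and $D_t,\tilde D_t\le\eta$.

For the former term, condition on $\tau>s$. The action at a date $t'$ is then either $w_{t'}$ or $b_{t'}(f_u)$ with $u\in(s,t']$, and $u$ has its unconditional density $\lambda e^{-\lambda(t'-u)}$ on that interval. Hence $\mathbb E[|a_{t'}-\alpha^*|\mid\tau>s]\le\eta+D_{t'}$. By (B.2), $\mathbb E[|Z_t|\mid\tau>s]\le C(\eta+D_t^\sharp)\le C\eta$, and the same holds for $\tilde Z_t$. The event $\tau>s$ has probability $e^{-\lambda s}$. Altogether,
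$$\varrho_t\le C\eta\big(e^{-\beta t}|\Delta v^0|+(|z|+F^\Delta+|\Delta y|)^\sharp_t\big). \tag{B.6}$$

Put $\bar a_t=\int_{-\infty}^t\lambda e^{-\lambda(t-u)}(R\Delta f_u)(t)du$. Then $|\bar a|\le CF^\Delta$, and Lemma 2 gives $|\mathbb E\Delta a-z-\bar a|\le C(F+\tilde F)F^\Delta$. Insert this and (B.6) into (B.5). Since
$$\|\Delta y\|\le\|\Delta y-B(z+\bar a)\|+C(\|z\|+\|F^\Delta\|),$$
the term $\eta\|\Delta y\|$ can be absorbed when $\eta_0$ is small. This proves the claim with $B\bar a$ in place of $(J\Delta f_t)(t)$.

Finally, replacing each $\Delta f_u$ in $(B\bar a)(t)$ by $\Delta f_t$ produces $(J\Delta f_t)(t)$. By Lemma 1(ii) and the decay of the kernels, the change is at most $C(\sigma^2\Delta e)^\sharp_t$. ∎

## APPENDIX C. PROOF OF THEOREM 1

Constants $C$ may now depend on $\Omega$, but not on $\mu$.

C.1. **The multiplier.** The function $J(i\omega)$ is continuous on $\mathbb R\cup\{\infty\}$. Its eigenvalues have real parts below $1/2$ on an open set that contains the closure of $\Omega$ in this space. Choose a smooth function $\chi$ with values in $[0,1]$ that is supported in this open set, equals one on $\Omega$, and is constant near $\infty$.

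Let $J'$ be the operator with symbol $J'(\omega)=\chi(\omega)J(i\omega)$. Its kernel has a finite first moment, and its eigenvalues have real parts below $1/2$ everywhere. Each $f_u$ is the Fourier transform of a finite measure on the closure of $\Omega$, so $J'f_u=Jf_u$.

The matrix $\Pi(\omega)=\int_0^\infty e^{t(J'-1/2)^*}e^{t(J'-1/2)}dt$ is positive definite and continuous on $\mathbb R\cup\{\infty\}$. It satisfies
$$(J'-I)^*\Pi(J'-I)-J'^*\Pi J'=I .$$
Approximate $\Pi^{1/2}$ uniformly by a constant plus the Fourier transform of a compactly supported function, and then translate the kernel. This gives a filter $(Mp)_t=\int_{[0,\bar h]}M(dh)p_{t-h}$ such that $M^*M$ is uniformly close to $\Pi$. By Plancherel's theorem, there is $c>0$ with
$$\|M(J'-I)p\|\ge\|MJ'p\|+c\|p\|\qquad\text{for all }p\in L^2(\mathbb R). \tag{C.1}$$
Throughout this appendix, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

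C.2. **An a priori bound.** Let $\delta,\eta\in(0,1)$ be small constants chosen below, and set $\delta_0=\delta^2$. By Lemma 1(iii), there is $T_0$ with $\sigma_{T_0}\le\delta$. Take $T\ge T_0$ such that $\varepsilon\le\eta$ and $D^\sharp,F\le\eta$ on $[0,T]$. Replace $x,y,e$ by zero outside $[0,T]$. By Lemma 1(i) and (B.4),
$$E:=\sigma_TN_T+\|\sigma^2e\|\le2\delta N_T+C_\mu\varepsilon,\qquad\|x\|\le2N_T .$$

*Step 1: $y$ is close to $J'x$.* If $t$ and $t+h$ are both at most $T$, Lemma 1(ii) gives $|f_t(t+h)-x_{t+h}|\le|\int_t^{t+h}\sigma^2|e||$. For all $t\le T$, parts (i) and (ii) of that lemma give $\sup|f_t|\le\sigma_TN_T+\int_t^T\sigma^2|e|$. We use the second bound for dates within $|h|$ of $T$. Taking $L^2$ norms in $t$,
$$\|x\|_{L^2[T-|h|,T]}+\|\mathbf 1_{t\le T}f_t(t+h)-x_{t+h}\|\le C(1+|h|)E. \tag{C.2}$$
Integrating (C.2) against the relevant kernels gives
$$\|F\|_{L^2[0,T]}\le C(N_T+E),\qquad\|\mathbf 1_{t\le T}(Jf_t)(t)-J'x\|\le CE .$$
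Apply Lemma 4 on $[0,T]$ with the equilibrium as the second path. Since $\|z\|\le C\varepsilon$,
$$\|y-J'x\|\le C(\delta+\eta)N_T+C_\mu\varepsilon. \tag{C.3}$$

*Step 2: $Me$ is not much larger than $My$.* Let $x^M_t=\int L_t(s)(My)_{t-s}ds$ be the current forecast for the data $My$. For $t\le T$,
$$(Mx)_t-x_t^M=\int_{h\le t}M(dh)\int\big(L_{t-h}(s)-L_t(s)\big)y_{t-h-s}\,ds .$$
By Lemma 1(iv), the inner integral is at most $(\Sigma_{t-h}-\Sigma_t)^{1/2}N_{t-h}$ in absolute value. Because $\Sigma_t$ is nonincreasing,
$$\int_0^T(\Sigma_s-\Sigma_{s+h})N_s^2ds\le h\big(\sigma_0^2N_{T_0}^2+\delta^2N_T^2\big).$$
Therefore $\|Mx-x^M\|_{L^2[0,T]}\le C\delta N_T+C_\mu\varepsilon$.

Lemma 1(i), applied to the data $My$, gives $\|My-x^M\|_{L^2[0,T]}\le\|My\|_{L^2[0,T]}$. On $(T,\infty)$, the difference $Me-My=-Mx$ has norm at most $CE$ by (C.2). Hence
$$\|Me\|\le\|My\|+C\delta N_T+C_\mu\varepsilon. \tag{C.4}$$

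*Step 3.* Note that $e-(J'-I)x=y-J'x$. Thus (C.1), (C.3) and (C.4) give $\|x\|\le C(\delta+\eta)N_T+C_\mu\varepsilon$. By (C.3), a bound of the same form holds for $N_T=\|y\|$. Choose $\delta$ and $\eta\le\eta_0$ so that $C(\delta+\eta)\le1/2$. Then
$$N_T\le C_\mu\varepsilon. \tag{C.5}$$

C.3. **Convergence.** By (B.4), the hypotheses of C.2 hold as long as $\varepsilon+N_T\le\eta/C_\mu$. Also $N_{T_0}\le C_\mu\varepsilon$, and $N_T$ is continuous in $T$. For small $\varepsilon$, (C.5) therefore holds for all $T$. Hence $y\in L^2$ and $\sup_tD_t\le C_\mu\varepsilon$.

By Lemma 1(iv), $L_t$ converges in $L^2$. A convolution of two $L^2$ functions vanishes at infinity, so $x_t\to0$. Since $e\in L^2$, Lemma 1(ii) gives $f_t(t+h)\to0$ for each $h$. Forecasts are bounded, so $F_t\to0$ by dominated convergence. Now (B.3) gives $D_t\to0$. ∎

## APPENDIX D. PROOF OF THEOREM 2

Put $J_0=J(i\omega_0)$. There is a vector $\ell\ne0$ with $\ell^*J_0=j\ell^*$, where $j\neq1$ and $\operatorname{Re}j>1/2$. Thus $0<|1-1/j|<1$. Since $J=BR$ and $j\ne0$, we also have $\ell^*B(i\omega_0)\neq0$. In this appendix, constants $C$ do not depend on $\mu_0$, $\delta$, $\eta$ or $T$.

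D.1. **The limiting filter.** Let $\check S(t)=\frac1{2\pi}\int S(\omega)e^{i\omega t}d\omega$. For $\operatorname{Re}\zeta\ge0$, define
$$G(\zeta)=\int_0^\infty e^{-\zeta t}\check S(t)dt,\qquad U(\zeta)=e^{-\Lambda G(\zeta)}.$$
Since $\check S(0)=1$, we have $\Lambda G(\Lambda\zeta)\to1/\zeta$ as $\Lambda\to\infty$, locally uniformly in the open right half-plane. The number $-\log(1-1/j)$ lies in that half-plane. By Hurwitz's theorem, we can fix $\Lambda$ and $\zeta_0$ such that
$$U(\zeta_0)=1-1/j,\qquad\operatorname{Re}\zeta_0>0 .$$
Integration by parts gives $|1-U(\zeta)|\le C/(1+|\zeta|)$. The zeros of $\det(I-(1-U)J_0)$ in the open half-plane are therefore countable. Fix $\rho\in(0,\operatorname{Re}\zeta_0)$ such that none has real part $\rho$.

Write $\zeta_\pm=(\zeta\mp i\omega_0)/\delta$, and define
$$W(\zeta)=U(\zeta_+)U(\zeta_-),\qquad \mathcal L(\zeta)=(1-U(\zeta_+))J_0+(1-U(\zeta_-))\bar J_0 .$$
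At least one of $|\zeta_\pm|$ is at least $\omega_0/\delta$, and $J$ is bounded and Lipschitz on $|\operatorname{Re}\zeta|\le\beta$. For small $\delta$, it follows that
$$|J(1-W)-\mathcal L|\le C\delta\quad\text{and}\quad|(I-\mathcal L)^{-1}|\le C\quad\text{on }\operatorname{Re}\zeta=\rho\delta, \tag{D.1}$$
$$|\ell^*(I-\mathcal L(\zeta_\delta))|\le C\delta,\quad\text{where }\zeta_\delta=i\omega_0+\delta\zeta_0. \tag{D.2}$$

Functions on $\mathbb R_+$ of order $(1+t)^{-3}$ form a Banach algebra under convolution. Hence $1-U$ and $1-1/U$ are Laplace transforms of such functions. In particular, $\mathcal L$ is a causal filter. Moreover, $1-W$ is the Laplace transform of a real function $L$ on $\mathbb R_+$ with $\|L\|_1\le C$ and $L(t)=O(t^{-3})$.

Let $L^\nu_t$ be the kernel of Appendix A for the prior $\nu_\delta$. Under that prior the observations have spectral density $|W(i\omega)|^{-2}/2\pi$, because $2\operatorname{Re}G(i\omega)=S(\omega)$. Suppose $\xi_0$ is estimated by applying $L$ to the infinite past. The cross spectrum of the error and the observations is proportional to
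$$(|W|^{-2}-1)-(1-W)|W|^{-2}=1/\overline W-1 .$$
Its inverse transform vanishes at positive lags, so the error is orthogonal to the past and $L$ is the optimal filter.

Consequently $L_t^\nu$ is the projection of $L$ onto kernels supported in $[0,t]$, in a norm equivalent to the $L^2$ norm. Thus $\|L_t^\nu-L\|_2=O(t^{-5/2})$. By Cauchy–Schwarz on $[0,t]$, we conclude that $L_t^\nu\to L$ in both $L^1$ and $L^2$.

D.2. **Adding finitely many atoms.**

**Lemma 5.** *Let $\mu=\mu_0+\nu_\delta$, where $\delta$ is sufficiently small given $\mu_0$. Then the kernels of $\mu$ satisfy $\|L_t-L\|_2\to0$. Moreover, for each $\eta>0$ and $t_0$ there is $t_1$ such that every solution with $D_t\le\eta$ for $t\ge t_0$ satisfies*
$$\int_t^{t+1/\delta}F_s^2\,ds\le C\eta^2/\delta\qquad\text{for all }t\ge t_1. \tag{D.3}$$

*Proof.* Write the component of $\xi$ due to $\mu_0$ as $\phi^0_t\cdot c$. Here $c$ is standard normal, and the coordinates of $\phi^0$ form a basis of the space $\mathcal T$ of real trigonometric polynomials with frequencies in the support of $\mu_0$. Let $x^\nu,e^\nu$ be the current forecast and its error under $\nu_\delta$. Put $\psi_t=\phi_t^0-\int L_t^\nu(s)\phi^0_{t-s}ds$.

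In the agents' model, conditional on $c$, the process $e^\nu$ equals $\psi\cdot c$ plus white noise. It carries the same information as the data. Conditioning first on $c$ therefore gives
$$x_t=x_t^\nu+\psi_t\cdot c_t,\qquad c_t=\Big(I+\int_0^t\psi\psi^\top\Big)^{-1}\int_0^t\psi\,e^\nu. \tag{D.4}$$

Because $L_t^\nu\to L$ in $L^1$, we have $\psi_t=\psi_t^\infty+o(1)$, where $\psi^\infty$ is the filter $W$ applied to $\phi^0$. As $W(i\omega)\ne0$, the coordinates of $\psi^\infty$ are again a basis of $\mathcal T$. Thus $t^{-1}\int_0^t\psi\psi^\top$ converges to a positive definite matrix. Identity (A.1) for the regression in (D.4), followed by Lemma 1(i), gives
$$\int_0^t|\psi_s\cdot c_t|^2ds\le\int_0^t|e^\nu|^2\le N_t^2. \tag{D.5}$$
Hence $|x_t-x_t^\nu|\le C_\mu N_t/\sqrt t$ for large $t$ and all data. This says that $\|L_t-L_t^\nu\|_2\to0$, which proves the first claim.

For the second claim, $y$ is bounded by $\sup|q|$, and $|y_t|\le C\eta$ for $t\ge t_0$. All limits below are uniform over such data. The $L^1$ convergence shows that $x^\nu$ is bounded and that $|x_t^\nu|\le C\eta+o(1)$. By (D.5), $c_t$ is bounded. Differentiating (D.4) then gives $\dot c_t=O(1/t)$.

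On the window $[t,t+1/\delta]$, we therefore have $\psi_s\cdot c_s=\psi_s^\infty\cdot c_t+o(1)$. By (D.5), the polynomial $s\mapsto\psi_s^\infty\cdot c_t$ has long-run mean square at most $C\eta^2+o(1)$. If $\delta$ is small given $\mathcal T$, the mean square of any element of $\mathcal T$ over any window of length $1/\delta$ is at most twice its long-run mean square. Thus $x$ and $e$ are bounded, and their mean squares over late windows are at most $C\eta^2$.

Finally, Lemma 1(ii) gives $|f_u(t')|\le|x_{t'}|+\int_u^{t'}\sigma^2|e|$ for $u\le t'$. It follows that
$$F_t^2\le C|x_t|^2+C\int_0^\infty e^{-\beta|t-s|/2}\big(|x_s|^2+\sigma_s^4|e_s|^2\big)ds .$$
Since $\sigma_s\le1$ for large $s$, this proves (D.3). ∎

D.3. **Proof of part (i).** Fix $t_0$. The set of perturbations in $X_\eta$ for which $D_t\le\eta$ at all $t\ge t_0$ is closed, by Lemma 3. It is enough to show that its interior is empty. Suppose instead that it has an interior point.

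Choose a complex vector $\alpha$ with $\ell^*B(i\omega_0)\alpha\ne0$. Choose a real continuous function $\chi$ with compact support in $(0,1)$ whose Laplace transform satisfies $\hat\chi(\zeta_0)\ne0$. For a large $T$, change the initial plan so that $\Delta w_t=e^{\lambda t}z_t$, where
$$z_{T+t}=c\,\chi(\delta t)\operatorname{Re}(e^{i\omega_0t}\alpha).$$
Take $c>0$ so small that both perturbations belong to the set. We use the admissible norm
$$\|p\|^2=\int_T^\infty e^{-2\rho\delta(t-T)}|p_t|^2dt .$$
Then $\|z\|\le Cc\,\delta^{-1/2}$. Since aggregates are bounded, $\|\Delta y\|<\infty$.

For large $T$, both solutions satisfy $D^\sharp\le C\eta$ and (D.3) on $[T,\infty)$. Also $\sigma_T^2\le C\delta$, by Lemma 1(iii). Lemma 1(i), applied to the data $\Delta y$, gives
$$|\Delta x_t|^2+(F_t^\Delta)^2\le C\delta\int_T^t|\Delta y_s|^2ds .$$
By Fubini's theorem, $\|\Delta x\|$, $\|\Delta e\|$ and $\|F^\Delta\|$ are at most $C\|\Delta y\|$. Summing (D.3) over consecutive windows gives
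$$\|(F+\tilde F)F^\Delta\|^2\le C\delta\int_T^\infty|\Delta y_s|^2\int_s^\infty(F_t^2+\tilde F_t^2)e^{-2\rho\delta(t-T)}dt\,ds\le C\eta^2\|\Delta y\|^2 .$$
For small $\eta$, Lemma 4 applies with $C\eta$ in place of $\eta$. It yields
$$\|\Delta y_t-(Bz)(t)-(J\Delta f_t)(t)\|\le C(\eta+\delta)(\|\Delta y\|+\|z\|).$$

We now replace $(J\Delta f_t)(t)$ by $\mathcal L\Delta y$ in three steps.

- By Lemma 1(ii), $\|\Delta f_t(t+h)-\Delta x_{t+h}\|\le|h|e^{\rho\delta|h|}\sigma_T^2\|\Delta e\|$. Integrating against $J(dh)$ gives $\|(J\Delta f_t)(t)-J\Delta x\|\le C\delta\|\Delta y\|$.
- By Cauchy–Schwarz and Fubini, $\|\Delta x-L*\Delta y\|\le C\delta^{-1/2}\sup_{t\ge T}\|L_t-L\|_2\,\|\Delta y\|$. By Lemma 5, this is at most $\delta\|\Delta y\|$ for large $T$. The operator $J$ is bounded in the weighted norm.
- By (D.1) and Plancherel's theorem, $\|J(L*\Delta y)-\mathcal L\Delta y\|\le C\delta\|\Delta y\|$.

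The path $p=(I-\mathcal L)\Delta y-Bz$ vanishes before $T$, because $\mathcal L$ and $B$ are causal. We have shown that $\|p\|\le C(\eta+\delta)(\|\Delta y\|+\|z\|)$. By (D.1), $\|\Delta y\|\le C(\|z\|+\|p\|)$. For small $\eta$ and $\delta$, therefore,
$$\|\Delta y\|\le C\|z\|,\qquad\|p\|\le C(\eta+\delta)\|z\| .$$

Take Laplace transforms at $\zeta_\delta$, with time measured from $T$. Since $\operatorname{Re}\zeta_0>\rho$, this functional has norm at most $C\delta^{-1/2}$. Using (D.2),
$$|\ell^*B(\zeta_\delta)\hat z(\zeta_\delta)|=\big|\ell^*(I-\mathcal L(\zeta_\delta))\widehat{\Delta y}(\zeta_\delta)-\ell^*\hat p(\zeta_\delta)\big|\le C(\eta+\delta)\,c/\delta .$$
On the other hand,
$$\hat z(\zeta_\delta)=\frac c{2\delta}\Big(\hat\chi(\zeta_0)\alpha+\hat\chi(\zeta_0+2i\omega_0/\delta)\bar\alpha\Big),$$
and the second term in parentheses tends to zero with $\delta$. Hence
$$|\hat\chi(\zeta_0)|\,|\ell^*B(i\omega_0)\alpha|\le C\eta+o(1)\qquad\text{as }\delta\to0 .$$
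The left side is a positive constant. Choosing $\eta$ small, independently of $\mu_0$ and $t_0$, gives a contradiction for all $\delta$ that are small given $\mu_0$. ∎

D.4. **Proof of part (ii).** For an integer $t_0$, let $O_{t_0}\subset\mathcal P(\Omega)\times X_\eta$ be the set of pairs for which $D_t>\eta$ at some $t\ge t_0$. It is open by Lemma 3.

To see that it is dense, take nonempty open sets $\mathcal U\subset\mathcal P(\Omega)$ and $\mathcal V\subset X_\eta$. Choose a finitely supported $\mu_0\in\mathcal U$. Choose $\delta$ so small that part (i) applies, that $\Omega$ is dense in $[\omega_0-\delta,\omega_0+\delta]$, and that $\mu_0+\nu\in\mathcal U$ whenever $\nu\in\mathcal P(\Omega)$ has the same mass as $\nu_\delta$.

By part (i), some perturbation in $\mathcal V$ gives $D_t>\eta$ at some $t\ge t_0$ under $\mu_0+\nu_\delta$. The measure $\nu_\delta$ is a weak limit of measures $\nu\in\mathcal P(\Omega)$ of equal mass. By Lemma 3, the inequality persists for some $\mu_0+\nu\in\mathcal U$.

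Thus $\bigcap_{t_0}O_{t_0}$ is residual, and $\limsup_tD_t\ge\eta$ on it. Both factors are Polish spaces. The Kuratowski–Ulam theorem states that a residual subset of such a product has residual sections over a residual set of first coordinates (Kechris 1995, Theorem 8.41). This proves (ii). ∎

## APPENDIX E. PROOFS OF PROPOSITION 1 AND THEOREM 3

E.1. **Proposition 1.** Constants may depend on $\mu$, and we may take $\Omega$ to be its support. Write $f_u(t)=\sum_\omega c_\omega(u)e^{i\omega t}$. The Gram matrix of the regressors on $[0,t]$ is $tI+O(1)$. Hence $\sigma_t^2=O(1/t)$ and, for $t\ge1$,
$$\dot c_\omega=t^{-1}e^{-i\omega t}e_t+O(t^{-2}|e_t|),\qquad e_t=\sum_\omega K(\omega)c_\omega e^{i\omega t}+p_t,$$
where $p_t=y_t-(Jf_t)(t)$.

Choose $0<\rho\le\beta/2$ with $2\rho<-\kappa(\Omega)$, and use the norm $\|p\|=\sup_{t\le T}(1+t)^\rho|p_t|$. Suppose that $\varepsilon,D^\sharp,F\le\eta$ on $[0,T]$, and fix a large $T_0$. By (B.4), $c$, $y$ and $e$ are at most $C_{T_0}\varepsilon$ on $[0,T_0]$. We have $\|F\|\le C\|c\|$ and $\|e\|\le C\|c\|+\|p\|$. Lemma 4 then gives
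$$\|p\|\le E':=C_{T_0}\varepsilon+C(\eta+1/T_0)\|c\| .$$
Remove the oscillating terms by setting
$$c'_\omega=c_\omega-\frac1t\sum_{\omega'\ne\omega}\frac{e^{i(\omega'-\omega)t}}{i(\omega'-\omega)}K(\omega')c_{\omega'} .$$
For $t\ge T_0$, we obtain $\dot c'_\omega=t^{-1}K(\omega)c'_\omega+O(t^{-1-\rho}E')$. Since $|e^{K(\omega)\log(t/s)}|\le C(s/t)^{2\rho}$, variation of constants gives $\|c\|\le CE'$.

For small $\eta$ and large $T_0$, it follows that $\|c\|+\|y\|\le C_{T_0}\varepsilon$. By (B.3), $D_t^\sharp+F_t\le C_{T_0}\varepsilon(1+t)^{-\rho}$. For small $\varepsilon$, continuity extends this bound to all $T$. ∎

E.2. **Theorem 3.** In part (i), $y_t=\langle\phi_t,m^*\rangle$ for some $m^*$. By (7.1),
$$\frac d{du}\langle m_u-m^*,P_u^{-1}(m_u-m^*)\rangle=(1-2k)|y_u-x_u|^2\le0 .$$
Hence $\sup_t|f_u(t)-y_t|\le\sigma_u\|m^*\|$, which tends to zero by Lemma 1(iii).

For part (ii), note that (7.1) is a linear equation with bounded coefficients, so the dynamic is well defined as in Lemma 3. Put $y'=x+k(y-x)$. Then $f_u$ is exactly the Bayesian forecast for the data $y'$, with error $e'=k(y-x)$. Lemma 1 therefore holds for $(y',e')$, and Lemma 4 holds with $e'$ on its right side. Since $y$ is a linear combination of $x$ and $y'$, (B.4) holds with $N_t=\|y'\|_{L^2[0,t]}$.

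Let $J_k=I+k(J-I)$. Then
$$y'_t-(J_kf_t)(t)=k\big(y_t-(Jf_t)(t)\big).$$
On $\Omega$, the eigenvalues of $J_k(i\omega)$ have real parts at most $1+k\kappa(\Omega)<1/2$. The proof in Appendix C now applies with $(y',e',J_k)$ in place of $(y,e,J)$. ∎
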